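# Homogeneity Pursuit without Memberships: Sharp Dimension Limits in Functional-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a functional-coefficient model with $n$ observations and $p\geqslant n$ coefficient functions, which are not sparse but fall into a fixed number of clusters. We show that the number of clusters, the cluster functions, their proportions and their classification as zero, constant or varying can all be estimated long after assigning covariates to clusters has become impossible. When the index distribution and the conditional second moments of the covariates are known, it suffices that $p=o(n^{m/(m-1)})$. Here $m$ is the number of moments needed to identify the distribution of the coefficient functions. For standard Gaussian covariates and Gaussian errors, this order is sharp for each individual structure whose cluster functions lie strictly inside the smoothness class and do not all meet at one point. This remains true when the error variance decays polynomially. The limit is $n^{3/2}$ for any fixed number $K_0\geqslant2$ of affinely independent functions, but only $n^{(2K_0-1)/(2K_0-2)}$ for $K_0$ constants. We also obtain the minimax rate for three or more affinely independent functions when $p$ is polynomially larger than $n$.

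*Keywords*: Functional-coefficient models, Homogeneity, Information inequality, Method of moments, Minimax rate.

## 1 Introduction

Consider the functional-coefficient model

$$Y_t=\mathbf X_t^\intercal\boldsymbol\beta(U_t)+\varepsilon_t,\qquad t=1,\cdots,n,\tag{1.1}$$

with $p$ covariates and a scalar index $U_t$. The model is homogeneous if each coefficient $\beta_j(\cdot)$ equals one of $K_0$ unknown functions $\alpha_1,\cdots,\alpha_{K_0}$. Chen, Li, Wei and Zhang (2019) propose this structure as a form of dimension reduction that is more general than sparsity. They estimate $K_0$ and the memberships, then the cluster functions, and finally decide which of these are zero or constant. Their method starts from a kernel estimate of every coefficient. Their conditions imply $p=o(n^{2/5})$, and $p=o(n^{1/6})$ when $K_0$ is estimated. This leaves open how large a dimension homogeneity can support.

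Memberships cannot be learned once $p$ is polynomially larger than $n$ (see Remark 2). All the other targets, however, depend only on the *cluster profile*

$$G_p=\frac1p\sum_{j=1}^p\delta_{\beta_j},\tag{1.2}$$

which is the distribution of a randomly chosen coefficient function. We determine the dimension at which a given profile ceases to be learnable. If $m$ moments are needed to identify it, that dimension is of order $n^{m/(m-1)}$, with no logarithmic gap. The upper bound requires a known index distribution and known second moments of the design. The lower bound is for the standard Gaussian design, under a non-degeneracy condition on the profile.

The number $m$ depends on the geometry of the cluster functions. It equals $3$ if they are affinely independent and $2K_0-1$ if they are constants. Variation in the index therefore makes the structure easier to learn. For three or more affinely independent functions of smoothness $s$, and $p\leqslant n^{3/2}$ polynomially larger than $n$, we further show that the minimax squared error is of order

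$$\left(p/n^2\right)^{2s/(2s+1)}+p^2/n^3.$$

Two lines of work are closely related. The first is homogeneity pursuit, including Shen and Huang (2010), Ke, Fan and Wu (2015) and Vogt and Linton (2017), where the structure is learned by recovering the groups. The second concerns aggregate features of dense regression coefficients. Dicker (2014) estimates their second moment with $n=o(p)$, and Lee and Deb (2026) study parametric priors. The closest work is Fan, Shen, Wang and Wu (2026). For the linear model with i.i.d. coefficients, they develop a method of moments with sub-linear sample complexity and a matching lower bound for nonparametric estimation of the prior. The idea of learning a coefficient distribution from its moments when $p\gg n$ is thus not new here. Our fitting steps also follow the mixture literature (Lindsay, 1989; Anandkumar *et al*, 2014; Wu and Yang, 2020).

The main contribution is the converse for each individual profile. For independent observations from a noisy mixture, the first differing moment is known to govern the sample size (Bandeira, Niles-Weed and Rigollet, 2020; Balanov, Bendory and Edidin, 2026). In (1.1), by contrast, every observation involves all the latent coefficients. Moreover, a fixed error variance means a signal-to-noise ratio of order $p$. Theorem 2 compares two finitely supported profiles directly in this setting, and neither needs to resemble a Gaussian law. To our knowledge it is new even for constant coefficients. Its proof trades observed covariates for unobserved ones, and then uses the unobserved covariates to cancel the dependence between coordinates.

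Section 2 defines the estimators and Section 3 states the theorems. Section 4 works out three examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

We estimate the moments of the profile in Section 2.1 and fit a profile to them in Section 2.2. Section 2.3 gives a refined estimator for affinely independent functions.

### 2.1 Moments of the cluster profile

Fix $s,L>0$, and let $\mathcal F=\{f:\|f\|_{C^s}\leqslant L\}$ be a Hölder ball on $[0,1]$ that contains all the coefficients. It is compact in the supremum norm. Let $\mathcal G_K$ be the set of probability measures on $\mathcal F$ with at most $K$ atoms, which is compact under weak convergence. The $i$-th moment of $G$ is the function

$$(u_1,\cdots,u_i)\mapsto\int b(u_1)\cdots b(u_i)\,dG(b).$$

For $G\in\mathcal G_K$, the *identification order* $m_K(G)$ is the smallest $m$ such that no other member of $\mathcal G_K$ has the same first $m$ moments.

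Let $\phi_1,\phi_2,\cdots$ be the orthonormal Legendre basis of $L_2[0,1]$. The $i$-th moment is determined by the numbers

$$\mu_{l_1\cdots l_i}(G)=\int\prod_{a=1}^i\langle b,\phi_{l_a}\rangle\,dG(b).$$

Put $\boldsymbol\Sigma(u)=\mathsf E[\mathbf X_t\mathbf X_t^\intercal|U_t=u]$ and $\mathbf Z_t=Y_t\boldsymbol\Sigma(U_t)^{-1}\mathbf X_t$. Fix an integer $M\geqslant2$ and take disjoint subsamples $I_1,\cdots,I_M$ of size $\lfloor n/M\rfloor$. For $i\leqslant M$, define

$$\hat\mu_{l_1\cdots l_i}=\frac1p\sum_{j=1}^p\prod_{a=1}^i\left[\frac1{|I_a|}\sum_{t\in I_a}Z_{tj}\phi_{l_a}(U_t)\right].\tag{2.1}$$

A single bracket may have variance of order $p/n$. Accuracy comes from averaging over $j$.

### 2.2 Estimation of the cluster number and the profile

Let $D_n\to\infty$ at any rate, put $r_n=p^{M-1}/n^M$, and define

$$\rho^2(\mu,\mu')=\sum_{i=1}^M\ \sum_{l_1,\cdots,l_i\leqslant D_n}2^{-(l_1+\cdots+l_i)}\left(\mu_{l_1\cdots l_i}-\mu'_{l_1\cdots l_i}\right)^2.$$

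1. *Retain the finitely supported profiles $G$ with $\rho^2(\hat\mu,\mu(G))\leqslant r_n^{1/2}$.*
2. *Among these, retain those with the fewest atoms.*
3. *Among these, choose one with the most constant atoms, counting the zero function twice.*

Denote the result by $\hat G=\sum_{k=1}^{\hat K}\hat\pi_k\delta_{\hat\alpha_k}$. It is arbitrary if Step 1 retains nothing.

### 2.3 Estimation of affinely independent functions

Let $\mathcal R(K,\kappa)$ consist of the profiles with $K$ atoms and weights at least $\kappa>0$ such that

$$\Big\|\sum_ka_k\alpha_k\Big\|_2\geqslant\kappa|\mathbf a|\quad\text{whenever}\quad\sum_ka_k=0,$$

where $|\cdot|$ is the Euclidean norm. By Jackson's theorem, $\sum_{l>D}\langle f,\phi_l\rangle^2\leqslant CD^{-2s}$ on $\mathcal F$. Fix $D_0$ for which this bound is at most $\kappa^2/(4K)$.

Let $\Theta$ be the compact set of all $\vartheta=(\pi_k,\mathbf z_k)_{k\leqslant K}$ such that $\pi_k\geqslant\kappa$, $\sum\pi_k=1$, $\mathbf z_k\in\mathbb R^{D_0}$, $|\mathbf z_k|\leqslant L$, and $|\sum a_k\mathbf z_k|\geqslant\kappa|\mathbf a|/2$ whenever $\sum a_k=0$. It contains the true weights together with the true vectors $\mathbf z_k=(\langle\alpha_k,\phi_l\rangle)_{l\leqslant D_0}$.

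Let $T(\vartheta)$ list the moments of $\sum\pi_k\delta_{\mathbf z_k}$ up to order three, and let $\hat T$ be its estimate (2.1) with $M=3$. Choose $\hat\vartheta$ to minimise $|\hat T-T(\vartheta)|$ over an $n^{-1}$-net of $\Theta$. Since $\Theta$ has fixed dimension, polynomially many points suffice. Let $\mathbf B(\vartheta)$ be the matrix with columns $\pi_k(1,\mathbf z_k^\intercal)^\intercal$, and let $\mathbf B^+$ be its left pseudo-inverse. Define

$$(\tilde\alpha_1,\cdots,\tilde\alpha_K)^\intercal=\sum_{l=1}^{D}\mathbf B(\hat\vartheta)^+\left(\hat\mu_l,\hat\mu_{l1},\cdots,\hat\mu_{lD_0}\right)^\intercal\phi_l,\qquad D=\left\lceil(n^2/p)^{1/(2s+1)}\right\rceil.\tag{2.2}$$

## 3 Asymptotic theorems

Throughout, $n\to\infty$ and $p\geqslant n$. Let $G_0=\sum_{k=1}^{K_0}\pi_k\delta_{\alpha_k}$ be a fixed profile with distinct atoms and positive weights. The coefficients have *limit profile* $G_0$ if every $\beta_j$ is an atom of $G_0$ and $G_p\to G_0$. An estimator is *consistent at* $G_0$ if it converges to $G_0$ in probability along every such sequence.

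**Assumption 1.** *The observations are i.i.d., $U_t$ is uniform on $[0,1]$, and $\boldsymbol\Sigma(\cdot)$ is known. For a constant $C_0$, the eigenvalues of $\boldsymbol\Sigma(u)$ lie in $[1/C_0,C_0]$, and for all $\mathbf a\in\mathbb R^p$,*

$$\mathsf E[(\mathbf a^\intercal\mathbf X_t)^4|U_t]\leqslant C_0|\mathbf a|^4,\qquad\mathsf E[\varepsilon_t|U_t,\mathbf X_t]=0,\qquad\mathsf E[\varepsilon_t^2|U_t,\mathbf X_t]\leqslant C_0p.$$

**Remark 1.** The covariates may be correlated and non-Gaussian, and the errors may be heteroscedastic. Unlike Chen *et al* (2019), we take the index distribution and $\boldsymbol\Sigma(\cdot)$ as known. Some knowledge of the design is needed. Without it, even the strength of a dense linear signal cannot be estimated when $p$ is polynomially larger than $n$ (Verzelen and Gassiat, 2018).

**Theorem 1.** *Let Assumption 1 hold and let the coefficients have limit profile $G_0$. If $M\geqslant m_{K_0}(G_0)$ and $p=o(n^{M/(M-1)})$, then $\mathsf P(\hat K=K_0)\to1$ and, after relabelling,*

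$$\max_k\left(\|\hat\alpha_k-\alpha_k\|_\infty+|\hat\pi_k-\pi_k|\right)=o_P(1).$$

*With probability tending to one, $\hat\alpha_k$ is constant exactly when $\alpha_k$ is constant, and zero exactly when $\alpha_k$ is zero.*

The lower bounds use a special case of Assumption 1 and a condition on the dimension.

**Assumption 2.** *The variables $U_t\sim\mathsf U[0,1]$, $\mathbf X_t\sim\mathsf N(0,\mathbf I_p)$ and $\varepsilon_t\sim\mathsf N(0,\sigma^2)$ are all independent. The variance is known and satisfies $p^{-C_0}\leqslant\sigma^2\leqslant C_0p$.*

**Assumption 3.** *For a constant $0<\iota<1$, $n\leqslant p^{1-\iota}$.*

Let $\mathsf P_G$ be the law of the data when $\beta_1,\cdots,\beta_p$ are drawn independently from $G$. Let $v_G(u)$ be the variance of $b(u)$ under $G$. The non-degeneracy condition is

$$\inf_u v_G(u)+\sigma^2/p\geqslant c_0\quad\text{for a constant }c_0>0.\tag{3.1}$$

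**Remark 2.** For a fixed profile, (3.1) holds if the cluster functions do not all meet at one point. It also holds if $\sigma^2\asymp p$. Under Assumptions 2 and 3, the mutual information between $(\beta_1,\cdots,\beta_p)$ and the data is at most $(n/2)\log(1+L^2p/\sigma^2)=o(p)$. By independence and symmetry, the information about any one $\beta_j$ tends to zero. Asymptotically, no method assigns a covariate to its cluster better than guessing the largest cluster.

We measure the discrepancy between the first $i$ moments of two profiles by

$$\Delta_i^2=\max_{a\leqslant i}\ \max_{t_1,\cdots,t_a}\mathsf E\left[\int b(U_{t_1})\cdots b(U_{t_a})\,d(G'-G)(b)\right]^2,$$

where the indices may repeat. The following inequality is the central result.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Let $G,G'\in\mathcal G_K$, which may depend on $n$, have the same mean function and the same variance function, and satisfy (3.1). Then, for all sufficiently large $p$,*

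$$\mathsf{TV}(\mathsf P_G,\mathsf P_{G'})\leqslant C\frac np+C\left[p\sum_{i\geqslant2}\left(\frac{Cn}p\right)^i\Delta_i^2\right]^{1/2}.\tag{3.2}$$

*The constant $C$ and the required size of $p$ depend only on $K,L,C_0,c_0$ and $\iota$.*

This gives the dimension limit of an individual profile.

**Theorem 3.** *Let Assumption 2 hold, let $G_0\in\mathcal G_K$ satisfy (3.1), and suppose that $m=m_K(G_0)\geqslant3$.*

*(i) If $p=o(n^{m/(m-1)})$, then $\mathsf{TV}(\mathsf P_{G_0},\mathsf P_{G_1})\to1$ for every other $G_1\in\mathcal G_K$.*

*(ii) Let $G_1\in\mathcal G_K\setminus\{G_0\}$ share the first $m-1$ moments of $G_0$. Such a profile exists by the definition of $m$. If $p\geqslant n^{m/(m-1)}$, then*

$$\mathsf{TV}(\mathsf P_{G_0},\mathsf P_{G_1})\leqslant C\left(n^m/p^{m-1}\right)^{1/2}+o(1).$$

*In particular, for some constant $C_1$, no estimator is consistent at both profiles when $p\geqslant C_1n^{m/(m-1)}$.*

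We next bound the identification order. A *polynomial* on $\mathcal F$ means a polynomial in finitely many values $b(u)$. Let $d$ be the smallest degree for which there are polynomials $\ell_k$ with $\ell_k(\alpha_l)=I(k=l)$. Then $d\leqslant K_0-1$. Let $r$ be the largest number of cluster functions that lie on one affine line in function space.

**Theorem 4.** *Suppose that $K_0\geqslant2$ and $\max_k\|\alpha_k\|_{C^s}<L$. Then*

$$2r-1\leqslant m_{K_0}(G_0)\leqslant2d+1,\qquad2r\leqslant m_K(G_0)\leqslant2d+2\quad\text{for }K>K_0.$$

**Remark 3.** Since $r\geqslant2$, the order is always at least three. Under Assumption 2 and (3.1), $n^{3/2}$ is therefore a barrier for every profile covered by Theorem 4. The algebra behind that theorem is classical (Lindsay, 1989; Curto and Fialkow, 1996), and we include a short proof.

For the final result, let $\mathcal L(\tilde\alpha,\alpha)$ be the minimum of $\sum_k\|\tilde\alpha_k-\alpha_k\|_2^2$ over relabellings.

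**Theorem 5.** *Fix $K\geqslant3$ and $\kappa>0$. Suppose that $p\leqslant n^{3/2}$, and put*

$$\psi_n=\left(p/n^2\right)^{2s/(2s+1)}+p^2/n^3.$$

*(i) Under Assumption 1, the estimator (2.2) satisfies $\mathsf E\mathcal L(\tilde\alpha,\alpha)\leqslant C\psi_n$, uniformly over coefficients with $G_p\in\mathcal R(K,\kappa)$.*

*(ii) Under Assumptions 2 and 3, if $\kappa$ is small enough in terms of $K,s$ and $L$, every estimator has maximal risk at least $c\psi_n$ over this class, for some $c>0$ and all large $n$.*

**Remark 4.** The first term is the cost of estimating the affine span of the functions. The second is the cost of locating the functions within that span. It dominates when $p\gg n^{(2s+3)/(2s+2)}$, and further smoothness then no longer improves the rate.

## 4 Examples

The bounds in Theorem 4 coincide whenever $r=d+1$. This happens in each of the following cases, where we take $L$ large enough and $K_0\geqslant2$.

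**Example 4.1.** If the cluster functions are affinely independent, then $r=2$ and $d=1$. We assume that they do not all meet at one point.

**Example 4.2.** The simulations of Chen *et al* (2019) use the five functions $\sin(2\pi u)$, $(1+\delta)\sin(2\pi u)$, $0.5$, $0.5+\delta$ and $0$. Write them as $x\sin(2\pi u)+y$. They lie on the two coordinate axes, with three on each, so $r=3$. Each non-zero point is singled out by a quadratic in $x$ alone or in $y$ alone. The origin is singled out by one minus the sum of these quadratics. Hence $d=2$.

**Example 4.3.** If all the cluster functions are constants, then $r=K_0$ and $d=K_0-1$.

Table 1 lists the resulting limits, from Theorems 1, 3 and 4.

**Table 1: Order of the critical dimension under Assumption 2**

| Cluster functions | Estimating the profile | Ruling out additional clusters |
|---|---|---|
| Affinely independent | $n^{3/2}$ | $n^{4/3}$ |
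| Example 4.2 | $n^{5/4}$ | $n^{6/5}$ |
| $K_0$ constants | $n^{(2K_0-1)/(2K_0-2)}$ | $n^{2K_0/(2K_0-1)}$ |

When $p$ lies strictly between the two orders, the estimator of Section 2.2 is consistent. Nevertheless, there is a profile with $K_0+1$ clusters that no test can distinguish from the truth.

## 5 Conclusion

Given the second moments of the design and the index distribution, every target of homogeneity pursuit except the memberships can be learned in dimensions polynomially larger than the sample size. For non-degenerate profiles in the Gaussian design, the identification order determines the limit, and a polynomially small error variance does not move it. Our results concern a fixed number of clusters and give the order of each limit, without its leading constant. We make no computational claim for the general estimator of Section 2.2.

## Appendix: Proofs of the asymptotic theorems

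The positive constants $c$ and $C$ may change from line to line. We write $\lambda=n/p$ and take $p$ sufficiently large.

**Proposition 1.** *Under Assumption 1, for $i\leqslant M$ and uniformly in the coefficients and the indices,*

$$\mathsf E\left[\hat\mu_{l_1\cdots l_i}-\mu_{l_1\cdots l_i}(G_p)\right]^2\leqslant Cp^{i-1}/n^i.$$

**Proof.** We have $\mathsf E[\mathbf Z_t|U_t]=\boldsymbol\beta(U_t)$. Since $|\boldsymbol\beta(u)|^2\leqslant L^2p$, the Cauchy–Schwarz inequality gives $\mathsf E[(\mathbf a^\intercal\mathbf Z_t)^2|U_t]\leqslant Cp|\mathbf a|^2$. The $a$-th bracket in (2.1) therefore equals $\langle\beta_j,\phi_{l_a}\rangle+e_{aj}$. The vectors $(e_{aj})_{j\leqslant p}$ are centred and independent over $a$, with covariance matrices of operator norm at most $Cp/n$.

Expanding the product writes the error as a sum, over non-empty $A\subset\{1,\cdots,i\}$, of terms $p^{-1}\sum_jc_j\prod_{a\in A}e_{aj}$ with bounded deterministic $c_j$. The covariance matrix of $(\prod_{a\in A}e_{aj})_j$ is the Hadamard product of the individual covariance matrices, so its norm is at most $(Cp/n)^{|A|}$. Each term thus has second moment at most $Cp^{-1}(p/n)^{|A|}\leqslant Cp^{i-1}/n^i$. □

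**Proof of Theorem 1.** By Proposition 1, $\mathsf E\rho^2(\hat\mu,\mu(G_p))\leqslant Cr_n$, and $r_n\to0$. Hence Step 1 retains $G_p$ with probability tending to one. On this event,

$$\hat G\in\mathcal G_{K_0},\qquad\rho(\mu(\hat G),\mu(G_p))\leqslant2r_n^{1/4}.$$

Any limit point of a sequence of profiles with these two properties lies in $\mathcal G_{K_0}$ and has the first $M$ moments of $G_0$, so it equals $G_0$. By compactness, $\hat G\to G_0$ in probability. As $\hat G$ has at most $K_0$ atoms, it eventually has exactly one near each $\alpha_k$, and the weights converge.

The constant functions form a closed set, and so does $\{0\}$. Therefore, with probability tending to one, $\hat\alpha_k$ can be constant or zero only if $\alpha_k$ is. Since $G_p$ also survives Step 2, Step 3 forces the converse implications. □

We now prepare the proof of Theorem 2. Put $G_\theta=(1-\theta)G+\theta G'$, $H=G'-G$ and $g=dH/dG_\theta$. For any event $E$ determined by the data,

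$$\frac d{d\theta}\mathsf P_{G_\theta}(E)=\mathsf E_{G_\theta}\Big[I(E)\sum_{j=1}^pg(\beta_j)\Big].$$

By coupling the coefficients, each of the ranges $\theta\leqslant p^{-2}$ and $\theta\geqslant1-p^{-2}$ contributes at most $1/p$ to the total variation. Hence

$$\mathsf{TV}(\mathsf P_G,\mathsf P_{G'})\leqslant\frac2p+\sup_{p^{-2}\leqslant\theta\leqslant1-p^{-2}}\Big\|\mathsf E_{G_\theta}\Big[\sum_{j=1}^pg(\beta_j)\Big|\text{data}\Big]\Big\|_2,\tag{A.1}$$

where $\|\cdot\|_2$ of a random variable is its root mean square.

Fix $\theta$ in this range, so that $|g|\leqslant p^2$. The measure $G_\theta$ has an atom $\alpha_*$ of mass $\pi_*\geqslant1/(2K)$. Subtracting $\alpha_*(U_t)\sum_jX_{tj}$ from $Y_t$ preserves the $\sigma$-field of the data and translates all the coefficients by $-\alpha_*$. Let $Q$ be the translate of $G_\theta$, and keep the symbols $H$ and $g$ after translation. The atoms of $Q$ are bounded by $2L$, its variance function is $v_G$, and

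$$Q(\{0\})=\pi_*,\qquad\int dH=\int b(u)\,dH=\int b(u)^2\,dH=0\quad\text{for all }u.\tag{A.2}$$

Expanding the products shows that the translated discrepancies are at most $(1+L)^i\Delta_i$.

We embed the model in a larger family. Let $\beta_1,\beta_2,\cdots$ be i.i.d. from $Q$, and let $\mathbf x_1,\mathbf x_2,\cdots$ be independent $\mathsf N(0,\mathbf I_n)$ columns. Write $\mathbf x\circ b=(x_tb(U_t))_{t\leqslant n}$. In the experiment with $k$ *visible* and $l$ *hidden* columns, one observes

$$\mathcal D_{k,l}=(\mathbf U,\mathbf x_1,\cdots,\mathbf x_k,\mathbf Y),\qquad\mathbf Y=\sum_{j=1}^{k+l}\mathbf x_j\circ\beta_j+\boldsymbol\varepsilon.$$

We always take $k\geqslant p/2$ and $k+l\leqslant p$. Put $c_*=1/(8K)$, fix $N\leqslant c_*p/8$, and define

$$\Phi=\sum_{j=1}^Ng(\beta_j),\qquad J(k,l)=\big\|\mathsf E[\Phi|\mathcal D_{k,l}]\big\|_2^2\leqslant p^6.$$

The aim is to bound $J(p,0)$. Proposition 2 bounds $J$ when many columns are hidden. Its swapping argument borrows the antisymmetry used for knockoffs (Candès *et al*, 2018). Propositions 3 and 4 reduce the actual experiment to that case.

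**Proposition 2.** *Under the conditions of Theorem 2, if $l\geqslant c_*p/4$, then*

$$J(k,l)\leqslant C\lambda^2+Cp\sum_{i\geqslant2}(C\lambda)^i\Delta_i^2.\tag{A.3}$$

**Proof.** Let $\mathcal D^+$ consist of $\mathcal D=\mathcal D_{k,l}$ and the hidden columns $\mathbf x_{k+1},\cdots,\mathbf x_{k+N}$. For $j\leqslant N$, put

$$\Gamma_j=\mathsf E[g(\beta_j)-g(\beta_{k+j})|\mathcal D^+].$$

Exchanging $(\mathbf x_j,\beta_j)$ with $(\mathbf x_{k+j},\beta_{k+j})$ preserves the joint law, the response and the $\sigma$-field of $\mathcal D^+$. It changes the sign of $\Gamma_j$ and leaves every other $\Gamma_{j'}$ unchanged. The $\Gamma_j$ are therefore orthogonal. Since

$$\mathsf E[\Phi|\mathcal D]=\mathsf E\Big[\sum_{j\leqslant N}\Gamma_j\Big|\mathcal D\Big]+\sum_{j\leqslant N}\mathsf E[g(\beta_{k+j})|\mathcal D],$$

we obtain

$$J(k,l)^{1/2}\leqslant2\sqrt N\,\big\|\mathsf E[g(\beta_1)|\mathcal D^+]\big\|_2+N\big\|\mathsf E[g(\beta_{k+1})|\mathcal D]\big\|_2.\tag{A.4}$$

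Each norm concerns one coefficient. It can only increase if we reveal all the other coefficients and all the other columns among the first $k+N$. What remains is an observation of $\mathbf x\circ b$ in independent Gaussian noise with known variances

$$V_t=\sigma^2+\sum_{j=k+N+1}^{k+l}\beta_j(U_t)^2.$$

The column $\mathbf x$ is observed for the first norm and unobserved for the second. Since $l-N\geqslant c_*p/8$, condition (3.1) and Hoeffding's inequality give $\min_tV_t\geqslant cp$ outside an event of probability $ne^{-cp}$. That event is negligible because $|g|\leqslant p^2$.

Let $\nu_b$ be the density of the remaining observation. Given $\mathbf U$ and the $V_t$, the squared norm is

$$\int\frac{\left(\int\nu_b\,dH(b)\right)^2}{\int\nu_b\,dQ(b)}\leqslant\frac1{\pi_*}\iint\left(\int\frac{\nu_b\nu_{b'}}{\nu_0}\right)dH(b)\,dH(b').$$

Write $b_t=b(U_t)$. In the two cases, the inner Gaussian integral equals respectively

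$$\prod_{t=1}^n\left(1-2b_tb_t'/V_t\right)^{-1/2}\qquad\text{and}\qquad\prod_{t=1}^n\left(1-b_t^2b_t'^2/V_t^2\right)^{-1/2}.$$

The power series of $\prod_t(1-z_t)^{-1/2}$ has coefficients in $[0,1]$ and at most $n^i$ monomials of degree $i$. After integration against $dH\,dH$, each monomial becomes a positive multiple of a squared moment of $H$. We may thus replace each $V_t$ by $cp$ and then average over $\mathbf U$. By (A.2), the terms of degree zero and one vanish in both series. The two squared norms are consequently bounded, up to the negligible event, by

$$C\sum_{i\geqslant2}(C\lambda)^i\Delta_i^2\qquad\text{and}\qquad C\sum_{i\geqslant2}(Cn/p^2)^i\leqslant Cn^2/p^4.$$

Substitution in (A.4) proves (A.3). □

The next proposition shows that the density of the response is smooth on the scale of the signal, even when the noise is much smaller. The use of overlaps for this purpose is familiar from conditional central limit theorems (Reeves, 2017).

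**Proposition 3.** *Under the conditions of Theorem 2, let $f$ be the conditional density of $\mathbf Y$ given $(\mathbf U,\mathbf x_1,\cdots,\mathbf x_k)$. For every fixed $q\geqslant2$,*

$$\mathsf E|\nabla\log f(\mathbf Y)|^q\leqslant C_q\lambda^{q/2}.$$

**Proof.** By Minkowski's inequality, it suffices to show that $\mathsf E|\partial_t\log f(\mathbf Y)|^q\leqslant C_qp^{-q/2}$ for each $t$. We have

$$\partial_t\log f(\mathbf Y)=-\sigma^{-2}\mathsf E[\varepsilon_t|\mathcal D_{k,l}],$$

so conditioning on more information can only increase this moment. Revealing the hidden columns and their coefficients reduces the problem to $l=0$. We also reveal how many of $\beta_1,\cdots,\beta_k$ equal each atom.

Let $\mathcal O$ consist of these counts, $\mathbf U$, and all the observations other than the $t$-th. Let $\boldsymbol\xi\in\mathbb R^k$ be the $t$-th row of the design, and let $\bar b$ be the mean function of $Q$. Define

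$$\tilde{\boldsymbol\beta}=\left(\beta_j(U_t)-\bar b(U_t)\right)_{j\leqslant k},\quad W^2=\sigma^2+|\tilde{\boldsymbol\beta}|^2,\quad\mathbf e=\frac{\tilde{\boldsymbol\beta}}W,\quad y=\frac{Y_t-\bar b(U_t)\sum_j\xi_j}W.$$

Then $W$ is a function of $\mathcal O$, the variable $y$ is standard normal, and $|\mathbf e|^2\leqslant1-p^{-C}$. By (3.1) and Hoeffding's inequality, $\mathsf P(W^2<c_0p/4)\leqslant e^{-cp}$.

*Step 1: the overlap is small.* Given $\mathcal O$, let $\boldsymbol\beta'$ be an independent copy of $\boldsymbol\beta=(\beta_1,\cdots,\beta_k)$. Put $R=\mathbf e^\intercal\mathbf e'$. Let $\mathsf P^*$ be the law under which $\boldsymbol\beta'$ is instead drawn from $Q^k$, independently of $(\boldsymbol\beta,\mathcal O)$. The true law has density $\Lambda(\boldsymbol\beta',\mathcal O)$ with respect to $\mathsf P^*$, where $\Lambda$ is the ratio of posterior to prior probabilities. Moreover,

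$$\mathsf E^*\Lambda^2=\mathsf E\Lambda(\boldsymbol\beta,\mathcal O)\leqslant\mathsf E\max_{\mathbf b}\Lambda(\mathbf b,\mathcal O)\leqslant(p+1)^{2K}(1+Cp/\sigma)^n\leqslant e^{Cn\log p}.$$

To obtain the second inequality, note that the expected maximum equals the maximal likelihood summed over the counts, integrated over the responses and averaged over the design. There are at most $(p+1)^{2K}$ count vectors. The integral for row $t'$ is at most $1+C\sigma^{-1}\sum_j|X_{t'j}|$, and the rows of the design are independent.

Under $\mathsf P^*$ and given $(\boldsymbol\beta,\mathbf U)$, the product $\tilde{\boldsymbol\beta}^\intercal\tilde{\boldsymbol\beta}'$ is a sum of independent, centred and bounded terms. It exceeds $c_0p^{1-\iota/4}/4$ in absolute value with probability at most $2\exp(-cp^{1-\iota/2})$. Since $n\log p=o(p^{1-\iota/2})$, the Cauchy–Schwarz inequality transfers this bound to the true law, with a smaller $c$. Hence, for every $i\geqslant1$,

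$$\mathsf E|R|^i\leqslant p^{-\iota i/4}+(1-p^{-C})^i\exp(-cp^{1-\iota/2}).\tag{A.5}$$

*Step 2: the conditional density of $y$ is nearly Gaussian.* Given $(\mathcal O,\boldsymbol\beta,\boldsymbol\xi)$, the law of $y$ is $\mathsf N(\boldsymbol\xi^\intercal\mathbf e,1-|\mathbf e|^2)$. Let $h_i$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $y$ given $(\mathcal O,\boldsymbol\xi)$, relative to the standard normal density, is

$$F=1+\sum_{i\geqslant1}h_i(y)A_i(\boldsymbol\xi),\qquad A_i(\boldsymbol\xi)=\mathsf E\left[|\mathbf e|^ih_i(\boldsymbol\xi^\intercal\mathbf e/|\mathbf e|)\,\big|\,\mathcal O,\boldsymbol\xi\right].$$

Here $A_i=0$ if $|\mathbf e|=0$. Since $\boldsymbol\xi$ is independent of $(\mathcal O,\boldsymbol\beta)$, we have $\mathsf E[A_i^2|\mathcal O]=\mathsf E[R^i|\mathcal O]$.

Let $\mathsf P^\circ$ be the law under which $y$ is standard normal and independent of $(\mathcal O,\boldsymbol\xi)$. Then $d\mathsf P/d\mathsf P^\circ=F$, and (A.5) gives $\mathsf E^\circ F^2\leqslant C$. Fix an integer $i_0$, and write $F=1+F_1+F_2$, where $F_1$ contains the terms with $i\leqslant i_0$. Using $h_i'=\sqrt i\,h_{i-1}$ and (A.5),

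$$\mathsf E^\circ\left[F_2^2+(\partial_yF_2)^2\right]\leqslant\sum_{i>i_0}(1+i)\mathsf E|R|^i\leqslant Cp^{-\iota i_0/4}.$$

Given $\mathcal O$, both $F_1$ and $\partial_yF_1$ are Gaussian polynomials of degree at most $2i_0$ under $\mathsf P^\circ$. Their conditional second moments are at most $C\mathsf E[|R|\mid\mathcal O]$. For $a\geqslant2$, the $L_a$-norm of a Gaussian polynomial is at most its $L_2$-norm times a constant depending only on $a$ and the degree (Janson, 1997, Chapter 5). With Jensen's inequality, this gives

$$\mathsf E^\circ\left[|F_1|^{2i_0}+|\partial_yF_1|^{2i_0}\right]\leqslant C\mathsf E|R|^{i_0}\leqslant Cp^{-\iota i_0/4}.$$

Let $E=\{F<1/2\}\cup\{|\partial_yF|>1\}\cup\{W^2<c_0p/4\}$. Markov's inequality gives $\mathsf P^\circ(E)\leqslant Cp^{-\iota i_0/4}$. The Cauchy–Schwarz inequality then gives $\mathsf P(E)\leqslant Cp^{-\iota i_0/8}$.

*Step 3: the score.* With the enlarged information, the score is

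$$\zeta=-\sigma^{-2}\mathsf E[\varepsilon_t|\mathcal O,\boldsymbol\xi,y]=W^{-1}\left(-y+\partial_yF/F\right).$$

Outside $E$, we have $|\zeta|\leqslant Cp^{-1/2}(|y|+2)$. Also, $\mathsf E|\zeta|^{2q}\leqslant C_q\sigma^{-2q}\leqslant C_qp^{C_0q}$. Therefore

$$\mathsf E|\zeta|^q\leqslant C_qp^{-q/2}+C_{q,i_0}\,p^{C_0q/2-\iota i_0/16}.$$

Taking $i_0$ large in terms of $q,C_0$ and $\iota$ completes the proof. □

We can now show that adding a visible column destroys at least a fixed fraction of the information that adding a hidden column would destroy.

**Proposition 4.** *Under the conditions of Theorem 2, if $k+l<p$, then*

$$J(k+1,l)\leqslant(1-c_*)J(k,l)+c_*J(k,l+1)+p^{-3}.\tag{A.6}$$

**Proof.** Conditioning on $(\mathbf U,\mathbf x_1,\cdots,\mathbf x_k)$ is left implicit. Write $\mathsf E[\Phi|\mathcal D_{k,l}]=S(\mathbf Y)$. Bayes' formula defines $S$ everywhere, with $|S|\leqslant p^3$. Let $(\mathbf x,\beta)$ be a fresh column and coefficient, and put $\mathbf Y^+=\mathbf Y+\mathbf x\circ\beta$. The pair $(\mathbf x,\beta)$ is independent of everything else. The tower property and exchangeability therefore give

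$$J(k,l)-J(k,l+1)=\mathsf E\,\mathsf{Var}(S(\mathbf Y)|\mathbf Y^+)\leqslant\mathcal E:=\mathsf E[S(\mathbf Y)-S(\mathbf Y^+)]^2,$$

$$J(k,l)-J(k+1,l)=\mathsf E\,\mathsf{Var}(S(\mathbf Y)|\mathbf Y^+,\mathbf x).$$

Let $w=\mathsf P(\beta=0|\mathbf Y^+,\mathbf x)$. Given $(\mathbf Y^+,\mathbf x)$, the variable $S(\mathbf Y)$ equals $S(\mathbf Y^+)$ with probability at least $w$. A variance is half the mean squared difference of two independent copies, so

$$\mathsf{Var}(S(\mathbf Y)|\mathbf Y^+,\mathbf x)\geqslant\frac w2\,\mathsf E\left[\{S(\mathbf Y)-S(\mathbf Y^+)\}^2\,\big|\,\mathbf Y^+,\mathbf x\right].$$

Since $\pi_*/4\geqslant c_*$, it follows that

$$J(k,l)-J(k+1,l)\geqslant c_*\mathcal E-p^6\,\mathsf P(w<\pi_*/2).$$

It remains to show that the last probability is at most $p^{-9}$.

Let $f_b(\mathbf y)=f(\mathbf y-\mathbf x\circ b)$, and let $\bar f=\int f_b\,dQ(b)$ be the density of $\mathbf Y^+$ given $\mathbf x$. Then $w=\pi_*f(\mathbf Y^+)/\bar f(\mathbf Y^+)$. Pointwise,

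$$\bar f\,I(\bar f>2f)\leqslant4\left(\bar f-\tfrac32f\right)_+\leqslant4\int\left(f_b-\tfrac32f\right)_+dQ(b)\leqslant C_q\int\big|f_b^{1/q}-f^{1/q}\big|^q\,dQ(b).$$

Integrate the derivative of $f^{1/q}$ along the segment from $\mathbf y$ to $\mathbf y-\mathbf x\circ b$. Jensen's inequality and translation invariance give

$$\int\big|f_b^{1/q}-f^{1/q}\big|^q\,d\mathbf y\leqslant q^{-q}\int\left|(\mathbf x\circ b)^\intercal\nabla\log f\right|^qf\,d\mathbf y.$$

The Gaussian vector $\mathbf x$ is independent of $f$, and $b$ is bounded. Averaging and applying Proposition 3, we find

$$\mathsf P(w<\pi_*/2)\leqslant C_q\mathsf E|\nabla\log f(\mathbf Y)|^q\leqslant C_qp^{-\iota q/2}.$$

Any fixed $q>18/\iota$ gives the required bound. □

**Proof of Theorem 2.** Apply (A.6) repeatedly, starting from $J(p,0)$, until $\lceil p/2\rceil$ visible columns remain. This gives

$$J(p,0)\leqslant\mathsf E\,J(\lceil p/2\rceil,B)+p^{-2},\qquad B\sim\mathsf{Binomial}(\lfloor p/2\rfloor,c_*).$$

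We have $\mathsf P(B<c_*p/4)\leqslant e^{-cp}$, $J\leqslant p^6$ and $p^{-2}\leqslant\lambda^2$. By Proposition 2, the bound (A.3) therefore holds for $J(p,0)$.

Partition $\{1,\cdots,p\}$ into a bounded number of blocks, each of size at most $c_*p/8$. By exchangeability, the same bound holds for each block. The triangle inequality in (A.1) now gives (3.2). □

**Proof of Theorem 3.** For (i), some $\mu_{l_1\cdots l_i}$ with $i\leqslant m$ differs between $G_0$ and $G_1$. By Proposition 1 with $M=m$ and the law of large numbers, it is estimated consistently under both laws. This gives a consistent test.

For (ii), Assumption 3 holds with $\iota=1/m$. Since $m\geqslant3$, the two profiles have the same mean and variance functions. Also, $\Delta_i=0$ for $i<m$ and $\Delta_i\leqslant C^i$ for all $i$. Theorem 2 bounds the total variation by $C\lambda+C(p\lambda^m)^{1/2}$, as claimed.

An estimator that is consistent at $G$ also converges to $G$ under $\mathsf P_G$, by the strong law and dominated convergence. Consistency at both profiles would force the total variation to tend to one. This contradicts the bound when $C_1$ is large. □

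**Proof of Theorem 4.** For the upper bounds, put $P_{k,u}(b)=\ell_k(b)[b(u)-\alpha_k(u)]$. This polynomial has degree at most $d+1$ and vanishes on the atoms of $G_0$.

If $G'$ shares $2d+2$ moments with $G_0$, then $\int P_{k,u}^2\,dG'=0$. Suppose instead that $G'\in\mathcal G_{K_0}$ shares $2d+1$ moments. The matrix $(\int\ell_k\ell_l\,dG')=\mathsf{diag}(\pi_k)$ is non-singular, so the $\ell_l$ span $L_2(G')$. Each $P_{k,u}$ is orthogonal to all of them, so again it vanishes on the atoms of $G'$.

In both cases, we also have $\int(1-\sum_k\ell_k)^2\,dG'=0$. Every atom $b$ of $G'$ thus has $\ell_k(b)\neq0$ for some $k$, which forces $b=\alpha_k$. The weights are $\int\ell_k\,dG'=\pi_k$. Hence $G'=G_0$.

For the lower bounds, let $z_1,\cdots,z_r$ be the coordinates of $r$ collinear atoms along their line. Consider the map

$$(\pi_k,z_k)_{k\leqslant r}\mapsto\Big(\sum_{k\leqslant r}\pi_kz_k^i\Big)_{0\leqslant i\leqslant2r-1}.\tag{A.7}$$

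Its Jacobian is a confluent Vandermonde matrix with positively rescaled columns, so it is non-singular. By the inverse function theorem, we can change the last power sum slightly and keep all the others. This gives another profile with $K_0$ atoms and the same first $2r-2$ moments.

Alternatively, put a small mass at a new point of the line near $z_1$, and adjust the original $r$ atoms and weights to restore all the sums in (A.7). This gives a profile with $K_0+1$ atoms and the same first $2r-1$ moments. Both constructions stay in $\mathcal F$ because $\|\alpha_k\|_{C^s}<L$. □

**Proof of Theorem 5.** (i) We first show that, after relabelling,

$$|\vartheta-\vartheta'|\leqslant C|T(\vartheta)-T(\vartheta')|\qquad\text{for all }\vartheta,\vartheta'\in\Theta.\tag{A.8}$$

The upper-bound argument for Theorem 4, applied in $\mathbb R^{D_0}$ with $d=1$, shows that $T$ is injective up to relabelling. Its derivative is also injective. Indeed, a tangent vector in the kernel satisfies

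$$\sum_k\left[\dot\pi_kP(\mathbf z_k)+\pi_k\nabla P(\mathbf z_k)^\intercal\dot{\mathbf z}_k\right]=0$$

for every polynomial $P$ of degree at most three. Taking $P(\mathbf z)=\ell_k(\mathbf z)^2\,\dot{\mathbf z}_k^\intercal(\mathbf z-\mathbf z_k)$ gives $\dot{\mathbf z}_k=0$. Taking $P=\ell_k$ then gives $\dot\pi_k=0$. If (A.8) failed, compactness and injectivity would give two sequences with a common limit, whose normalised differences converge to a non-zero vector in this kernel. This proves (A.8).

By (A.8) and Proposition 1, $\mathsf E|\hat\vartheta-\vartheta|^2\leqslant Cp^2/n^3$. Put $\mathbf a_l=(\langle\alpha_k,\phi_l\rangle)_{k\leqslant K}$ and $\mathbf n_l=(\mu_l,\mu_{l1},\cdots,\mu_{lD_0})^\intercal$, so that $\mathbf n_l=\mathbf B(\vartheta)\mathbf a_l$. The error in the $l$-th coefficient of (2.2) is

$$\mathbf B(\hat\vartheta)^+(\hat{\mathbf n}_l-\mathbf n_l)+\mathbf B(\hat\vartheta)^+\left[\mathbf B(\vartheta)-\mathbf B(\hat\vartheta)\right]\mathbf a_l.$$

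The matrix $\mathbf B$ has full column rank on the compact set $\Theta$, so $\mathbf B^+$ is bounded. We also have $\sum_l|\mathbf a_l|^2\leqslant KL^2$ and $\mathsf E|\hat{\mathbf n}_l-\mathbf n_l|^2\leqslant Cp/n^2$. The risk is therefore at most

$$C\left(Dp/n^2+p^2/n^3+D^{-2s}\right)\leqslant C\psi_n.$$

(ii) Start from equal weights and the functions $\alpha_1=0$ and $\alpha_k(u)=\gamma u^{k-2}$ for $k\geqslant2$. Choose $\gamma>0$ so that their Hölder norms are at most $L/2$. For small $\kappa$, all sufficiently small perturbations of the weights, and of the functions in Hölder norm, belong to $\mathcal R(K,\kappa)$ and satisfy (3.1).

If the coefficients are drawn independently from such a profile, then $G_p$ has the same atoms and lies in $\mathcal R(K,\kappa)$, except with probability $Ce^{-cp}$. Estimators may be taken bounded in $L_2$, so this event is negligible. It thus suffices to bound the risk under the laws $\mathsf P_G$.

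First apply (A.7) to the two atoms $\alpha_1$ and $\alpha_2$, and change the third power sum by a small amount $\delta$. The resulting profile has $\Delta_2=0$ and $\Delta_i\leqslant C^i\delta$. Its atoms move by at least $c\delta$. Otherwise they would have zero velocity at $\delta=0$, the equations of degree zero and one would give the weights zero velocity too, and the third sum could not change at unit rate. Take $\delta=c_1p/n^{3/2}$ with $c_1$ small. Theorem 2 then bounds the total variation by $1/2$, and the two-point bound gives risk at least $cp^2/n^3$.

Next let $\eta^{-1}=\lceil(n^2/p)^{1/(2s+1)}\rceil$, and fix a non-zero smooth function $\chi$ with compact support in $(0,1)$. For $\tau\in\{0,1\}^{1/\eta}$, put

$$\omega_\tau(u)=c_2\eta^s\sum_{a=1}^{1/\eta}\tau_a\chi(u/\eta-a+1).$$

Rotate the vector $(\alpha_1,\alpha_2,\alpha_3)(u)$ through the angle $\omega_\tau(u)$ about the axis $(1,1,1)$. Keep the other functions and the weights fixed. The rotation preserves the sum and the sum of squares at each $u$, and hence the mean and variance functions. Since $\|\omega_\tau\|_{C^s}\leqslant Cc_2$, the perturbation is admissible for small $c_2$.

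The rotated vector is at distance at least $\gamma/\sqrt2$ from the axis, and for small $c_2$ the original labelling is optimal. The loss between the profiles indexed by $\tau$ and $\tau'$ is therefore of order $c_2^2\eta^{2s+1}$ times their Hamming distance. For neighbouring indices,

$$\Delta_i\leqslant C^i\|\omega_\tau-\omega_{\tau'}\|_2\leqslant C^ic_2\eta^{s+1/2}.$$

Theorem 2 bounds their total variation by $o(1)+Cc_2(n^2\eta^{2s+1}/p)^{1/2}$, which is at most $1/2$ for small $c_2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), if all neighbouring laws are within $1/2$ in total variation, every estimator of $\tau$ has maximal expected Hamming error at least $1/(4\eta)$. Since $\mathcal L^{1/2}$ satisfies the triangle inequality, any estimator of the functions can be replaced by its nearest member of this family, at the cost of a factor of four in the loss. The risk is thus at least $c\eta^{2s}\geqslant c(p/n^2)^{2s/(2s+1)}$. Combining the two lower bounds completes the proof. □
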